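# An Interior-Point Algorithm with Cubic Targets: Fewer than √n Newton Steps for Linear Optimization under Moderate Random Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a primal-dual interior-point algorithm for linear optimization whose number of Newton steps is governed by the entries of an optimal solution. Let $(x^*,s^*)$ be a strictly complementary optimal pair and $z^*=x^*+s^*$. Given bounds $R\ge\|z^*\|_r$ and $H\ge\sum_i 1/z_i^*$, the algorithm finds the optimal partition in $O\big((RH)^{r/(3r+1)}\ln(RH)\big)$ steps, for every constraint matrix. From this we derive two smoothed bounds that break the factor $\sqrt n$. First, take any problem in inequality form with normalized data and $n$ inequalities, and add Gaussian noise of spectral norm about $\sigma\le1$. The resulting problem is solved exactly in $O\big(n^{3/7}\sigma^{-2/7}\ln^4(n/\sigma)\big)$ expected steps. This is $o(\sqrt n)$ for $\sigma\ge n^{-\kappa}$ with any fixed $\kappa<1/4$. Second, let the matrix be arbitrary and unperturbed, and generate the right-hand side and the costs from independent entries of bounded density. If the entries of the optimal pair are bounded, then $n^{1/3}$ steps suffice, up to logarithms, with any fixed probability.

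**Key words.** Linear optimization, interior-point algorithms, target-following, smoothed analysis, iteration complexity.

## 1. Introduction

A few years after Karmarkar's work [9], Renegar [15] showed that an interior-point algorithm (IPA) can solve a linear optimization (LO) problem with $n$ nonnegative variables in $O(\sqrt n)$ Newton steps per digit of accuracy. For problems with $m$ equations, Lee and Sidford [11] replaced $n$ by $\min\{m,n-m\}$, up to logarithms. When $m$ and $n-m$ are both proportional to $n$, the factor $\sqrt n$ is still the best general guarantee.

Observed iteration counts are much smaller. An example is the algorithm of E.-Nagy, Illés, Nesterov and Rigó [5], which works in Nesterov's parabolic target space [14]. It was tested on problems with $b=A\hat x$ and $c=\hat s$, where $A$, $\hat x$ and $\hat s$ are random, and it needed about thirty iterations for $n=1024$. This raises the question of how much of the data must be random before the factor $\sqrt n$ can be beaten.

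The classical probabilistic analyses keep this factor and control only the logarithm next to it. Ye [19] obtained $O(\sqrt n\ln n)$ iterations for Gaussian models. In *smoothed analysis*, an adversary chooses the problem, which is then randomly perturbed. In that setting the results of Spielman and Teng [17] and of Dunagan, Spielman and Teng [4] give $O(\sqrt n\ln(n/\sigma))$ iterations for noise level $\sigma$. The exponent $1/4$ anticipated by Mizuno, Todd and Ye [12] rests on an assumption about individual iterations, not on a distribution of problems. In [4] it is asked whether IPAs always need fewer iterations on well-conditioned inputs.

In this paper, we lower the exponent of $n$. We prove three results.

1. **A deterministic bound (Theorem 5.6).** Let $(x^*,s^*)$ be any strictly complementary optimal pair, $z^*=x^*+s^*$, and $r\in[1,\infty]$. Given $R\ge\|z^*\|_r$ and $H\ge\sum_i1/z_i^*$, our IPA finds the optimal partition in
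$$O\big((RH)^{r/(3r+1)}\ln(RH)\big)$$
Newton steps. It needs no feasible starting point, and the bound involves no condition number of $A$.

2. **Arbitrary matrix, random $b$ and $c$ (Theorem 6.3).** Let $b=A\hat x$ and $c=\hat s$, where the entries of $\hat x,\hat s$ are independent with densities at most $\phi$. Outside an event of probability $\delta$, if the optimal pair exists and $\|z^*\|_\infty\le R$, it is found in $(nR\phi/\delta)^{1/3}$ steps, up to logarithms.

3. **Gaussian perturbation of an arbitrary problem (Theorem 6.6).** Take a problem in inequality form whose matrix, right-hand side and objective have norm at most one. Add independent $N(0,\sigma^2/n)$ noise to every entry, with $\sigma\le1$. Then an exact optimal solution, or a proof that none exists, is found in $O(n^{3/7}\sigma^{-2/7}\ln^4(n/\sigma))$ expected steps.

To our knowledge, these are the first smoothed iteration bounds for general LO with an exponent of $n$ below $1/2$. They have the following limits. The third bound improves on $\sqrt n$ only for $\sigma$ above roughly $n^{-1/4}$; for smaller noise, those of [4, 17] are better. The bound of [11] is better when $\min\{m,n-m\}$ is small. We count Newton steps in exact arithmetic, which is a different question from the total arithmetic cost of dense problems studied in [20].

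The starting point of our construction is the idea in [5, 14] of relaxing complementarity to the convex inequalities $x_is_i\ge v_i^2$. We use the convex *cubic* inequalities $x_is_i(x_i+s_i)\ge2t^3$ instead. They yield information on the optimal solution that is quadratic for the large variables and linear for the small ones. We then design a Newton process whose length is governed by exactly such a mixed quantity.

Several ingredients have predecessors. Exponents such as $1/3$ are known for approximate flows and regression [2, 6], for unit-capacity maximum flow [10], and for problems with M-matrices [18]. Our iterates are centers of shifted problems, as in shifted barrier methods [7]. The averaging argument is modeled on the ergodic analysis of Douglas–Rachford splitting [8], and restarting with a new scaling is in the spirit of [3]. The probabilistic estimates are isolation arguments [1, 13]; the smallest positive variable of a perturbed LO problem was already estimated in [17].

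Section 2 states the problem and the Newton system. Section 3 introduces the cubic targets, and Section 4 gives the algorithm. The deterministic bound is proved in Section 5 and applied to random problems in Section 6.

Operations such as $xs$, $x/s$, $\sqrt x$ and $\max\{x,s\}$ act componentwise, and $e$ is the vector of ones. We write $\|\cdot\|_r$ for the $\ell_r$-norm, and $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix. For $r=\infty$, the fractions $r/(r+1)$ and $r/(3r+1)$ mean $1$ and $1/3$.

## 2. Problem formulation

Let $A\in\mathbb R^{m\times n}$ have rank $m$, where $1\le m<n$. We consider the pair
$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{P}$$
$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.\tag{D}$$
Their equations, without the sign constraints, define the affine space
$$\mathcal M=\{(x,s):\ Ax=b,\ A^Ty+s=c\text{ for some }y\}.$$

If both problems are feasible, there is an optimal pair $(x^*,s^*)$ with $z^*=x^*+s^*>0$. The set $B^*=\{i:x_i^*>0\}$ is the same for all such pairs and defines the *optimal partition* [16]. If the optimal pair is unique, then $B^*$ is a basis, and one more factorization gives the exact solution.

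Until the end of Section 5, we fix such a pair, a number $r\in[1,\infty]$, and bounds
$$\|z^*\|_r\le R,\qquad \sum_{i=1}^n\frac1{z_i^*}\le H.\tag{2.1}$$
Note that $RH\ge n$. We measure progress by the linear function
$$\ell(x,s)=(s^*)^Tx+(x^*)^Ts,$$
which is used only in the analysis. For $(x,s)\in\mathcal M$ we have $(x-x^*)^T(s-s^*)=0$, and hence
$$\ell(x,s)=x^Ts\qquad\text{for all }(x,s)\in\mathcal M.\tag{2.2}$$

Let $x,s>0$, $\mu>0$, $\alpha\in[0,1]$ and $p,q\in\mathbb R^n$. Our directions solve the system
$$\begin{aligned}A\Delta x&=\alpha(b-Ap),\\ A^T\Delta y+\Delta s&=\alpha(c-q),\\ s\Delta x+x\Delta s&=\mu e-xs.\end{aligned}\tag{2.3}$$
Its matrix is the usual one of primal-dual IPAs. The solution is unique and affine in $\alpha$. One factorization of $A\,\mathrm{Diag}(x/s)A^T$ and two back-solves give it for all $\alpha$, and we count this as one *Newton step*. For $\alpha>0$, the first two equations say that
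$$(p,q)+\tfrac1\alpha(\Delta x,\Delta s)\in\mathcal M.\tag{2.4}$$

## 3. Target-following framework with cubic targets

A target-following method prescribes values for the products of complementary variables [5, 14, 16]. We let the prescribed product depend on the pair itself, so that it is large when both variables are small. For $t>0$, define the *cubic target set* and its lower boundary by
$$\mathcal T(t)=\{(p,q)>0:\ pq(p+q)\ge2t^3e\},\qquad \mathcal C(t)=\{(p,q)>0:\ pq(p+q)=2t^3e\}.$$
We regard $(p,q)$ as an estimate of $(x^*,s^*)$. It need not lie in $\mathcal M$.

**Lemma 3.1.** *The set $\mathcal T(t)$ is convex. Every $(p,q)\in\mathcal C(t)$ satisfies $pq\le t^2e$ and*
$$p^Tq\le\tfrac12\ell(p,q)+4t^3H.\tag{3.1}$$

*Proof.* Convexity follows from the concavity of $\ln p_i+\ln q_i+\ln(p_i+q_i)$. The inequality $p_i+q_i\ge2\sqrt{p_iq_i}$ gives $p_iq_i\le t^2$.

If $p_i+q_i\le z_i^*/2$, then
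$$p_iq_i\le\tfrac12z_i^*\min\{p_i,q_i\}\le\tfrac12(s_i^*p_i+x_i^*q_i).$$
Otherwise, $p_iq_i=2t^3/(p_i+q_i)\le4t^3/z_i^*$. Summing over $i$ proves (3.1). ∎

We call a pair $(p,q)$ *$t$-accurate* if
$$(p,q)\in\mathcal T(t)\quad\text{and}\quad\ell(p,q)\le24t^3H.$$
Such a pair predicts that $B^*$ equals $B(p,q)=\{i:p_i\ge q_i\}$. The next lemma describes the quality of this prediction.

**Lemma 3.2.** *Let $(p,q)$ be $t$-accurate, let $a=\max\{p,q\}$, and let $W$ be the symmetric difference of $B(p,q)$ and $B^*$. Then*
$$\sum_{i\in W}a_iz_i^*\le24t^3H,\qquad\sum_{i\notin W}\frac{z_i^*}{a_i^2}\le24H.\tag{3.2}$$
*If $5tH\le1$, then $W$ is empty.*

*Proof.* Membership in $\mathcal T(t)$ implies $a_i^2\min\{p_i,q_i\}\ge t^3$, and in particular $a_i\ge t$. An index $i\in W$ contributes $a_iz_i^*$ to $\ell(p,q)$. An index $i\notin W$ contributes $z_i^*\min\{p_i,q_i\}\ge t^3z_i^*/a_i^2$. This proves (3.2).

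If $5tH\le1$, then $24t^3H<t/H$. Since $a_iz_i^*\ge t/H$ for every $i$, the first sum in (3.2) must be empty. ∎

The second inequality in (3.2) is the reason for using cubic targets. With the classical targets $pq=\tau e$ and $\ell(p,q)=O(n\tau)$, the same argument bounds only the sum of the ratios $z_i^*/a_i$. For $r=\infty$, (3.2) bounds the sum of their *squares* over $i\notin W$ by $24RH$.

## 4. Interior-point algorithm based on cubic targets

The algorithm works in stages. Each stage turns a $2t$-accurate pair into a $t$-accurate one. During a stage the barrier parameter $\mu$ is fixed, and the iterates start from a positive pair $(x^0,s^0)$ with $x^0s^0=\mu e$.

For an iterate $(x,s)>0$, put
$$u=\frac x{x^0},\qquad v=\frac s{s^0},\qquad g=\frac{u-v}{2(u+v)}.$$
Its *target* is the pair $(p,q)$ defined by
$$(p,q)\in\mathcal C(t),\qquad ps-qx=\mu g.\tag{4.1}$$
For each $i$, the positive solutions of the linear equation form a half-line. Along it, $p_iq_i(p_i+q_i)$ increases from $0$ to $\infty$. Thus the target is unique, and it is found by solving $n$ univariate cubic equations.

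The size of the solution of (2.3) is measured by
$$\nu(\alpha)=\frac1{4\mu}\left\|\frac{s\Delta x-x\Delta s}{\sqrt{xs}}\right\|^2,$$
which is a convex quadratic function of $\alpha$.

---

**Algorithm 4.1.** IPA for LO based on cubic targets

**Require:** $r\in[1,\infty]$ and $R,H>0$.

Set $T:=(RH)^{r/(3r+1)}$, $N:=\lceil9600\,T\rceil$, $t:=R$ and $\bar p:=\bar q:=Re$.

**While** $5tH>1$, perform the following stage.

1. Set $t:=t/2$ and $\mu:=1024\,t^3H$.
2. *Restart.* For each $i$:
   - if $\bar p_i\ge\bar q_i$, set $x_i^0:=T\bar p_i$ and $s_i^0:=\mu/x_i^0$;
   - otherwise, set $s_i^0:=T\bar q_i$ and $x_i^0:=\mu/s_i^0$.

   Set $(x,s):=(x^0,s^0)$.
3. *Newton steps.* For $j=1,\dots,N$:
   - compute the target $(p^j,q^j)$ of $(x,s)$ from (4.1);
   - solve (2.3) for this target, with $\alpha_j:=\max\{\alpha\in[0,1]:\nu(\alpha)\le1/16\}$;
   - set $(x,s):=(x+\Delta x,s+\Delta s)$.
4. *Averaging.* Set $(\bar p,\bar q):=\sum_j\alpha_j(p^j,q^j)\big/\sum_j\alpha_j$.

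**Return** $B(\bar p,\bar q)$.

---

The iterates stay close to the $\mu$-centers of problems whose right-hand sides and costs move according to (2.3). They are not meant to approach the optimal set. The information on the optimal solution is carried by the averaged targets. Note also that $\mu$ has the order of the whole error $\ell(\bar p,\bar q)$, whereas in path-following it is the duality gap divided by $n$.

## 5. Complexity analysis

We first show that the number of steps needed in a stage is governed by the quantity
$$K(x^0,s^0)=\sum_{i=1}^n\min\{\rho_i,\rho_i^2\},\qquad\rho_i=\frac{x_i^*}{x_i^0}+\frac{s_i^*}{s_i^0}.\tag{5.1}$$
After that, we bound $K$ for the restart rule.

### 5.1. Newton steps

For the current iterate, let
$$w=\frac{xs}\mu=uv,\qquad\pi=\|w-e\|_1,\qquad\varepsilon=\frac{e-w}{2w}.$$
By the last equation of (2.3), there is a vector $d$ such that
$$\Delta x=x(\varepsilon+d),\qquad\Delta s=s(\varepsilon-d).$$
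In this notation,
$$\nu(\alpha)=\sum_iw_id_i^2,\qquad\frac{\Delta x\Delta s}\mu=w(\varepsilon^2-d^2).\tag{5.2}$$
A superscript $+$ denotes a value after the step. We write $\nu$ for $\nu(\alpha)$ at the chosen step length $\alpha$.

The first lemma does not use (2.1) or the existence of an optimal pair. Hence the algorithm is well defined for all inputs.

**Lemma 5.1.** *All iterates are positive and satisfy $\pi\le1/8$. At every step, $\alpha>0$, and $\nu=1/16$ if $\alpha<1$. Moreover,*
$$\|\varepsilon\|_1\le\frac47\pi,\qquad\sum_iw_i\varepsilon_i^2\le\frac\pi{28},\qquad\pi^+\le\frac\pi{28}+\nu.\tag{5.3}$$

*Proof.* At the start of a stage, $\pi=0$. Suppose that $\pi\le1/8$, so that $w\ge\frac78e$. This gives the first inequality, and also
$$\sum_iw_i\varepsilon_i^2=\sum_i\frac{(1-w_i)^2}{4w_i}\le\frac27\pi^2\le\frac\pi{28}.$$

For $\alpha=0$ we have $\Delta x^T\Delta s=0$. By (5.2), $\nu(0)=\sum_iw_i\varepsilon_i^2<1/16$. The claims about $\alpha$ follow by continuity.

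Next, $|\varepsilon_i|\le1/14$ and $d_i^2\le1/14$, so the new iterate is positive. Finally, $w^+-e=\Delta x\Delta s/\mu$, and (5.2) gives $\pi^+\le\pi/28+\nu\le1/8$. ∎

The analysis of a stage uses the potential function
$$\Phi(x,s)=\frac1\mu\,\ell(x-x^0,s-s^0)+\frac12\sum_{i=1}^n\ln\frac{u_i+v_i}2+\frac34\pi.$$
It vanishes at $(x^0,s^0)$. Let us bound it from below.

**Lemma 5.2.** *Every iterate satisfies $\Phi(x,s)\ge-\frac32K(x^0,s^0)$.*

*Proof.* Consider an index with $x_i^*>0$; the case $s_i^*>0$ is symmetric. Since $\mu=x_i^0s_i^0$, its contribution to $\Phi$ is
$$\rho_i(v_i-1)+\frac12\ln\frac{u_i+v_i}2+\frac34|w_i-1|.$$
Put $\tau=\max\{1-v_i,0\}\in[0,1]$. From $u_i=w_i/v_i$ we obtain
$$\frac{u_i+v_i}2\ge\min\{1,w_i\}\,\frac{v_i+1/v_i}2\ge\min\{1,w_i\}\Big(1+\frac{\tau^2}2\Big).$$
We have $\ln\min\{1,w_i\}\ge-\frac87|w_i-1|$ and $\ln(1+\tau^2/2)\ge\tau^2/3$. Therefore the contribution is at least $-\rho_i\tau+\tau^2/6$. This number is at least $-\rho_i$, and also at least $-\frac32\rho_i^2$. ∎

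The linear equation in (4.1) was chosen so that the terms linear in $d$ cancel in the change of $\Phi$.

**Lemma 5.3.** *A step with target $(p,q)$ and length $\alpha$ satisfies*
$$\Phi^+-\Phi\le-\frac\alpha\mu\big(\ell(p,q)-p^Tq\big)-\frac\nu4.$$

*Proof.* We apply (2.2) to the point (2.4) and multiply by $\alpha$. This gives
$$\ell(\Delta x,\Delta s)=-\alpha\big(\ell(p,q)-p^Tq\big)+q^T\Delta x+p^T\Delta s+\frac1\alpha\Delta x^T\Delta s.\tag{5.4}$$

Let $\gamma=(ps+qx)/\mu>0$. By (4.1),
$$\frac1\mu\big(q^T\Delta x+p^T\Delta s\big)=\gamma^T\varepsilon-g^Td.\tag{5.5}$$
During a stage we have $10tH>1$, so Lemma 3.1 gives $p_iq_i\le t^2\le\mu/100$. Hence
$$\gamma_i^2=g_i^2+\frac{4p_iq_iw_i}\mu\le\frac14+\frac4{100}\cdot\frac98<0.55^2.$$

For the last term of (5.4), we have
$$\frac{\Delta x^T\Delta s}{\alpha\mu}=\frac1\alpha\Big(\sum_iw_i\varepsilon_i^2-\nu\Big)\le\frac\pi{28}-\nu.\tag{5.6}$$
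For $\alpha=1$ this follows from (5.3). For $\alpha<1$ we have $\nu=1/16$, so the bracket is negative, and dividing it by $\alpha$ only decreases it.

Furthermore, $u^++v^+=(u+v)(e+\varepsilon+2gd)$. By the concavity of the logarithm,
$$\frac12\sum_i\ln\frac{u_i^++v_i^+}{u_i+v_i}\le\frac12e^T\varepsilon+g^Td.\tag{5.7}$$

We now combine (5.4)–(5.7). The terms $g^Td$ cancel, and $(\gamma+\frac12e)^T\varepsilon\le1.05\cdot\frac47\pi=\frac35\pi$. Using the bound on $\pi^+$ from (5.3), we get
$$\begin{aligned}\Phi^+-\Phi+\frac\alpha\mu\big(\ell(p,q)-p^Tq\big)&\le\frac35\pi+\frac\pi{28}-\nu+\frac34\Big(\frac\pi{28}+\nu-\pi\Big)\\&=-\frac\nu4-\frac7{80}\pi.\end{aligned}$$
This proves the lemma. ∎

Summing over a stage gives the accuracy of the averaged target.

**Lemma 5.4.** *If $N\ge384\,K(x^0,s^0)$, then the pair $(\bar p,\bar q)$ computed at the end of the stage is $t$-accurate.*

*Proof.* The pair belongs to $\mathcal T(t)$ by convexity. Let $S=\sum_j\alpha_j$, and let $N'$ be the number of steps with $\alpha_j<1$. Since $4t^3H=\mu/256$, inequality (3.1) gives
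$$\ell(p^j,q^j)-(p^j)^Tq^j\ge\tfrac12\ell(p^j,q^j)-\frac\mu{256}.$$
We sum Lemma 5.3 over the stage and use Lemma 5.2 and the linearity of $\ell$. This yields
$$\frac S{2\mu}\,\ell(\bar p,\bar q)+\frac{N'}{64}\le\frac32K(x^0,s^0)+\frac S{256}\le\frac{N+S}{256}.$$
Both terms on the left are nonnegative, and $S\le N$. Thus $N'\le N/2$, which implies $S\ge N/2$. Consequently,
$$\ell(\bar p,\bar q)\le2\mu\cdot\frac3{256}=24t^3H.\qquad∎$$

### 5.2. Restart

A larger factor $T$ decreases $\rho_i$ for the correctly predicted indices and increases it for the others. The value of $T$ in the algorithm balances the two effects.

**Lemma 5.5.** *If the pair $(\bar p,\bar q)$ used in the restart is $2t$-accurate, then $K(x^0,s^0)\le25\,T$.*

*Proof.* Let $a$ and $W$ be as in Lemma 3.2, applied with $2t$ in place of $t$. For $i\in W$, the restart rule gives $\rho_i=Ta_iz_i^*/\mu$. Hence
$$\sum_{i\in W}\rho_i\le\frac{192\,t^3H}{1024\,t^3H}\,T\le T.$$

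For $i\notin W$, we have $\rho_i=z_i^*/(Ta_i)$. Put $\theta=r/(r+1)\in[\frac12,1]$, so that $\min\{\rho_i,\rho_i^2\}\le\rho_i^{2\theta}$. Hölder's inequality and (3.2) give
$$\sum_{i\notin W}\rho_i^{2\theta}=T^{-2\theta}\sum_{i\notin W}\Big(\frac{z_i^*}{a_i^2}\Big)^\theta(z_i^*)^\theta\le T^{-2\theta}(24H)^\theta\|z^*\|_r^\theta\le24\,T^{-2\theta}(RH)^\theta.$$
The right-hand side equals $24T$, because $T^{1+2\theta}=(RH)^\theta$. ∎

We can now state the deterministic complexity result.

**Theorem 5.6.** *Suppose that (P)–(D) has a strictly complementary optimal pair satisfying (2.1). Then Algorithm 4.1 returns $B^*$ after*
$$\big\lceil9600\,(RH)^{r/(3r+1)}\big\rceil\cdot\big\lceil\log_2(5RH)\big\rceil$$
*Newton steps.*

*Proof.* Since $z_i^*\le R$, we have $z_i^*\le R^2/z_i^*$. Thus $\ell(Re,Re)=R\|z^*\|_1\le R^3H$, and the initial pair is $R$-accurate. By Lemmas 5.5 and 5.4, every stage ends with a $t$-accurate pair. After $\lceil\log_2(5RH)\rceil$ stages we have $5tH\le1$, and Lemma 3.2 gives $B(\bar p,\bar q)=B^*$. ∎

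## 6. Randomly perturbed problems

The role of the perturbation is to make $H$ nearly linear in $n$. In this section, $\mathcal S$ denotes the event that the random problem has an optimal solution. For $\phi>0$ and $\delta\in(0,1)$, put
$$H(\phi,\delta)=\frac{4n\phi}\delta\ln\frac{6n}\delta.$$

**Lemma 6.1.** *Let $\zeta_1,\dots,\zeta_n$ be positive random variables defined on $\mathcal S$. Suppose that $\Pr(\mathcal S,\ \zeta_i\le\tau)\le2\phi\tau$ for all $i$ and $\tau>0$. Then*
$$\Pr\Big(\mathcal S,\ \sum_i1/\zeta_i>H(\phi,\delta)\Big)\le\delta.$$

*Proof.* Let $Y=4n\phi/\delta$. The probability that $\mathcal S$ holds and some $1/\zeta_i$ exceeds $Y$ is at most $\delta/2$. Moreover,
$$\mathbb E\big[\mathbf 1_{\mathcal S}\min\{1/\zeta_i,Y\}\big]\le\int_0^Y\min\{1,2\phi/\tau\}\,d\tau\le2\phi\ln\frac{6n}\delta.$$
By Markov's inequality, the sum of these truncated variables exceeds $H(\phi,\delta)$ with probability at most $\delta/2$. ∎

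### 6.1. Arbitrary matrix

We generate $b$ and $c$ from a random pair, as in the experiments of [5], but we let $A$ be any fixed matrix of rank $m$:
$$b=A\hat x,\qquad c=\hat s.\tag{6.1}$$
The $2n$ entries of $\hat x$ and $\hat s$ are independent, with densities bounded by $\phi$. Their means and signs are unrestricted, so the distribution can be centered at any given problem.

For a basis $B$ with complement $\bar B$, the basic solutions are
$$x_B=\hat x_B+A_B^{-1}A_{\bar B}\hat x_{\bar B},\qquad s_{\bar B}=\hat s_{\bar B}-A_{\bar B}^TA_B^{-T}\hat s_B.$$
Almost surely, none of these entries vanishes for any basis. Hence, almost surely on $\mathcal S$, the optimal pair is unique and strictly complementary.

**Lemma 6.2.** *In the model (6.1), $\Pr(\mathcal S,\ z_i^*\le\tau)\le2\phi\tau$ for all $i$ and $\tau>0$.*

*Proof.* Fix all random entries except $\hat x_i$. Let $E$ be the set of values of $\hat x_i$ for which the optimal pair is unique and $0<x_i^*\le\tau$. At such a value, $s_i^*=0$. If we increase $\hat x_i$ and $x_i^*$ by the same amount, the pair remains feasible and complementary, and hence optimal. Therefore $E$ has diameter at most $\tau$, and its probability is at most $\phi\tau$.

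The event $0<s_i^*\le\tau$ is treated in the same way, by varying $\hat s_i$. ∎

**Theorem 6.3.** *Consider the model (6.1) with an arbitrary matrix $A$. Let $R\ge1/\phi$ and $\delta\in(0,1)$. With $r=\infty$ and $H=H(\phi,\delta)$, Algorithm 4.1 takes*
$$O\left(\Big(\frac{nR\phi}\delta\Big)^{1/3}\ln^{4/3}\frac{nR\phi}\delta\right)$$
*Newton steps. Outside an event of probability $\delta$, it returns the optimal basis whenever the optimal pair exists and $\|z^*\|_\infty\le R$.*

*Proof.* Combine Lemmas 6.1 and 6.2 with Theorem 5.6. ∎

For sparse packing problems, the bound on $\|z^*\|_\infty$ is automatic. Let $A=[M,I]$, where every row and column of $M$ has between $1$ and $k$ nonzero entries, all in $[1/k,1]$. Let $\hat x\in(0,1]^n$ and $\hat s\in[-1,1]^n$.

Then $0<b\le(k+1)e$, so $x^*\le k(k+1)e$. The identity columns give $y^*\le e$. Every row meets a column with $x_j^*>0$, whose dual constraint is tight, so $y^*\ge-k(k+1)e$. Thus we may take $R=O(k^3)$.

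### 6.2. Gaussian perturbation

When the matrix is perturbed too, no assumption on the solution is needed. Consider the problem
$$\max\{f^T\xi:\ M\xi\le h,\ \xi\ge0\},\qquad M\in\mathbb R^{m\times(n-m)}.\tag{6.2}$$
The entries of $M,h,f$ are independent Gaussian variables of variance $\sigma^2/n$, where $0<\sigma\le1$. Their means are arbitrary, subject to
$$\|\mathbb EM\|\le1,\qquad\|\mathbb Eh\|\le1,\qquad\|\mathbb Ef\|\le1.$$
We call this the *Gaussian model*. A $k\times l$ standard Gaussian matrix has expected norm at most $\sqrt k+\sqrt l$, so the noise in $M$ has expected norm at most $\sqrt2\,\sigma$.

The dual problem is $\min\{h^T\eta:M^T\eta\ge f,\ \eta\ge0\}$. It has the form (6.2) with data $(-M^T,-f,-h)$, so the model is symmetric under duality. The standard form is given by $A=[M,I]$, $b=h$ and $c=(-f,0)$, with
$$x=(\xi,\ h-M\xi),\qquad s=(M^T\eta-f,\ \eta).$$
Almost surely, no minor of the data vanishes. Hence, almost surely on $\mathcal S$, the optimal pair is unique and strictly complementary. We define its primal and dual scales by
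$$\lambda_P=\sqrt{1+\|\xi^*\|^2},\qquad\lambda_D=\sqrt{1+\|\eta^*\|^2}.$$
These scales may be large. The next lemma shows that the positive variables grow with them.

**Lemma 6.4.** *Let $\phi=2\sqrt n/\sigma$. For all $i$ and $\tau>0$,*
$$\Pr(\mathcal S,\ 0<x_i^*\le\tau\lambda_P)\le\phi\tau,\qquad\Pr(\mathcal S,\ 0<s_i^*\le\tau\lambda_D)\le\phi\tau.$$

*Proof.* By symmetry, it suffices to prove the first inequality, and we may assume $\tau\le1/2$. We use the following consequence of convexity: a unique optimal solution remains the unique optimal solution when an inactive constraint is deleted.

*Slack variables.* Let $x_i$ be the slack of a row of $M\xi\le h$. Condition on all data outside this row. The event can occur only if the problem without this row has a unique solution $\xi'$, and then $\xi^*=\xi'$. The slack of the row at the fixed point $\xi'$ is Gaussian, with standard deviation $\sigma\sqrt{(1+\|\xi'\|^2)/n}$. Hence the probability is at most $\tau\sqrt n/\sigma$.

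*Structural variables.* Let $x_i=\xi_j$. Denote by $a_l=(M_l,f_l)\in\mathbb R^{m+1}$ the $l$-th column together with its objective coefficient. Condition on $a_j$, and decompose
$$a_l=a_l'+\omega_la_j\quad(l\ne j),\qquad h=h'+\omega_0M_j,$$
where $a_l'=(M_l',f_l')\perp a_j$ and $h'\perp M_j$. Condition also on all primed vectors. The coefficients $\omega_0$ and $\omega_l$ are then independent Gaussian variables, with standard deviations at least $\sigma/(\sqrt n\|a_j\|)$.

Delete the constraint $\xi_j\ge0$, and replace the variable $\xi_j$ by $\psi=\xi_j+\sum_{l\ne j}\omega_l\xi_l-\omega_0$. Then
$$M\xi-h=\sum_{l\ne j}M_l'\xi_l+M_j\psi-h',\qquad f^T\xi=\sum_{l\ne j}f_l'\xi_l+f_j\psi+f_j\omega_0.$$
Apart from a constant in the objective, this relaxed problem does not depend on the coefficients $\omega$. The event can occur only if the relaxed problem has a unique solution $(\xi',\psi')$, where $\xi'=(\xi_l')_{l\ne j}$. In that case,
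$$\xi_l^*=\xi_l'\quad(l\ne j),\qquad\xi_j^*=\psi'+\omega_0-\sum_{l\ne j}\omega_l\xi_l'.$$
The last expression is Gaussian, with standard deviation at least $\sigma\lambda'/(\sqrt n\|a_j\|)$, where $\lambda'=\sqrt{1+\|\xi'\|^2}$.

Since $\lambda_P^2=\lambda'^2+(\xi_j^*)^2$ and $\tau\le1/2$, the event implies $0<\xi_j^*\le2\tau\lambda'$. Its conditional probability is therefore at most $\tau\sqrt n\|a_j\|/\sigma$. It remains to note that $\mathbb E\|a_j\|^2\le2+(m+1)\sigma^2/n\le3$. ∎

The scales will be found by enumerating powers of two, so a crude bound on them is enough. For a matrix $G$, let
$$\operatorname{val}(G)=\max\{\min_i(G\xi)_i:\ \xi\ge0,\ e^T\xi=1\},$$
and define
$$G_1=\begin{pmatrix}-M\\f^T\end{pmatrix},\qquad G_2=\begin{pmatrix}M^T\\-h^T\end{pmatrix}.$$
A vector $\xi\ge0$ with $G_1\xi>0$ or $G_2\xi>0$ proves that (6.2) has no optimal solution. In particular, both values are nonpositive on $\mathcal S$.

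**Lemma 6.5.** *The variables $\operatorname{val}(G_1)$ and $\operatorname{val}(G_2)$ have densities bounded by $n^{3/2}/\sigma$. Let $\delta\in(0,1)$, $\beta=7/\delta$ and $\Lambda=2\beta^2n^{3/2}/(\sigma\delta)$. Outside an event of probability $2\delta$, the event $\mathcal S$ implies*
$$\|x^*\|\le3\beta\lambda_P,\qquad\|s^*\|\le3\beta\lambda_D,\qquad\lambda_P,\lambda_D\le2\Lambda^2.$$

*Proof.* Adding a constant to all entries of a matrix adds the same constant to its value. The average of the entries of $G_k$ is Gaussian, with standard deviation at least $\sigma n^{-3/2}$. It is independent of the deviations of the entries from this average. This proves the density bound.

We have $\mathbb E(\|M\|+\|h\|+\|f\|)\le7$. Outside an event of probability $\delta$, all three norms are thus at most $\beta$. The bounds on $\|x^*\|$ and $\|s^*\|$ follow.

Suppose in addition that $\lambda_P$ or $\lambda_D$ exceeds $2\Lambda^2$. By symmetry, we may assume $\|\xi^*\|\ge\Lambda^2$. There are two cases.

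- If $f^T\xi^*\ge-\Lambda$, then the vector $\xi^*/\|\xi^*\|_1$ shows that $\operatorname{val}(G_1)\ge-\beta^2/\Lambda$.
- Otherwise $h^T\eta^*<-\Lambda$, so $\|\eta^*\|\ge\Lambda/\beta$. Then $\eta^*/\|\eta^*\|_1$ shows that $\operatorname{val}(G_2)\ge-\beta^2/\Lambda$.

In both cases, one of the two values lies in $[-\beta^2/\Lambda,0]$. By the density bound, this has probability at most $\delta$. ∎

We are ready to prove the smoothed complexity bound.

**Theorem 6.6.** *There is a randomized procedure, consisting of runs of Algorithm 4.1 and optimality tests of bases, with the following property. Given $\sigma$ and a problem (6.2) drawn from the Gaussian model, it almost surely returns an exact optimal pair or a certificate that none exists. The expected number of Newton steps and basis tests is*
$$O\left(n^{3/7}\,\sigma^{-2/7}\,\ln^4\frac n\sigma\right).$$

*Proof.* *Problems with an optimal solution.* We proceed in rounds $k=1,2,\dots$. In round $k$, put $\delta=2^{-k}$, take $\beta$ and $\Lambda$ from Lemma 6.5, and set
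$$r=2,\qquad R=12\beta,\qquad H=H(2\sqrt n/\sigma,\delta).$$
For all integers $0\le k_P,k_D\le\log_2(2\Lambda^2)$, run Algorithm 4.1 on the data $(A,2^{-k_P}b,2^{-k_D}c)$. Stop as soon as the returned set is an optimal basis. This scaling divides $x^*$ by $2^{k_P}$ and $s^*$ by $2^{k_D}$, and it preserves $B^*$.

By Lemma 6.4, we can apply Lemma 6.1 to $\zeta=x^*/\lambda_P+s^*/\lambda_D$. Exclude its exceptional event and that of Lemma 6.5, of total probability at most $3\delta$. On the rest of $\mathcal S$, one of the enumerated pairs satisfies
$$2^{k_P}\le\lambda_P<2^{k_P+1},\qquad2^{k_D}\le\lambda_D<2^{k_D+1}.$$
For this pair, the scaled vector $z^*$ is at least $\zeta$ and has norm at most $12\beta$. Hence (2.1) holds, and the round succeeds by Theorem 5.6.

In round $k$ we have $RH=O\big(4^kn^{3/2}\sigma^{-1}(k+\ln n)\big)$, and there are $O\big((k+\ln(n/\sigma))^2\big)$ runs. The cost of the round is therefore
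$$O\Big(2^{4k/7}\,n^{3/7}\sigma^{-2/7}\big(k+\ln(n/\sigma)\big)^4\Big).$$
The probability that $\mathcal S$ holds and round $k$ is reached is at most $6\cdot2^{-k}$. Summing over $k$, the total cost $Z$ of this search satisfies
$$\mathbb E[Z\,\mathbf 1_{\mathcal S}]=O\big(n^{3/7}\sigma^{-2/7}\ln^4(n/\sigma)\big).\tag{6.3}$$

*Problems without an optimal solution.* In this case Farkas' lemma gives $\operatorname{val}(G_1)\ge0$ or $\operatorname{val}(G_2)\ge0$. By Lemma 6.5, the inequality is almost surely strict. For $G=G_1$ and $G=G_2$, consider the auxiliary problem
$$\max\{-\tilde f^T\xi:\ -G\xi\le-\tilde h,\ \xi\ge0\}\tag{6.4}$$
with $\tilde f,\tilde h>0$. It has an optimal solution exactly when $\operatorname{val}(G)>0$. Any such solution proves that (6.2) has none.

Draw the $n+1$ entries of $\tilde f,\tilde h$ independently from the Gaussian distribution with mean $\sigma\sqrt{2\ln(2n+2)/n}$ and variance $\sigma^2/n$. Repeat until all of them are positive; each attempt succeeds with probability at least $1/2$. Divide all data of (6.4) by $2\sqrt{\ln(2n+2)}$.

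Without the conditioning on positivity, this is an instance of the Gaussian model of size $n+1$ and noise level $\Theta(\sigma/\sqrt{\ln n})$. The conditioning at most doubles expectations. The smaller noise level costs a factor $O(\ln^{1/7}n)$. This factor is absorbed in (6.3), since the computation above gives the power $3+2/7$ of the logarithm. Thus (6.3) also holds for each auxiliary problem, with its own event of solvability.

Finally, interleave the searches for (6.2) and for the two auxiliary problems, and stop when one of them succeeds. Almost surely, at least one of the three problems has an optimal solution. The expected total cost is at most three times the sum of the three bounds (6.3). ∎

## 7. Conclusion

We introduced an IPA for LO that keeps the barrier parameter fixed during each stage and averages targets taken from a cubic curve. Its number of Newton steps is bounded in terms of a norm and the harmonic mean of the positive optimal variables, for every constraint matrix. Up to logarithms, this gives $n^{3/7}$ expected steps under Gaussian perturbations of constant relative size. It gives $n^{1/3}$ steps, with any fixed probability, when only $b$ and $c$ are random as in (6.1) and the densities and the optimal entries are bounded.

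These bounds are still far above the logarithmic growth observed in [5]. Our constants are large, and we make no claim about practical performance. It remains open whether the Gaussian model also admits the exponent $1/3$, and whether an exponent below $1/2$ is possible in the model (6.1) with no assumption on the size of the solution.

## References

[1] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

[2] P. Christiano, J. Kelner, A. Mądry, D. Spielman, and S.-H. Teng, *Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs*, in Proc. STOC, 2011.

[3] S. Chubanov, *A polynomial projection algorithm for linear feasibility problems*, Math. Program., 153 (2015), pp. 687–713.

[4] J. Dunagan, D. Spielman, and S.-H. Teng, *Smoothed analysis of interior-point algorithms: condition number*, arXiv:cs/0302011, 2003.

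[5] M. E.-Nagy, T. Illés, Yu. Nesterov, and P. R. Rigó, *New interior-point algorithm for linear optimization based on a universal tangent direction*, Corvinus Economics Working Papers 05/2024.

[6] A. Ene and A. Vladu, *Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares*, in Proc. ICML, 2019.

[7] R. Freund, *Theoretical efficiency of a shifted-barrier-function algorithm for linear programming*, Linear Algebra Appl., 152 (1991), pp. 19–41.

[8] B. He and X. Yuan, *On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method*, SIAM J. Numer. Anal., 50 (2012), pp. 700–709.

[9] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica, 4 (1984), pp. 373–395.

[10] T. Kathuria, Y. P. Liu, and A. Sidford, *Unit capacity maxflow in almost $O(m^{4/3})$ time*, in Proc. FOCS, 2020.

[11] Y. T. Lee and A. Sidford, *Path finding methods for linear programming: solving linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ iterations and faster algorithms for maximum flow*, in Proc. FOCS, 2014.

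[12] S. Mizuno, M. Todd, and Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Math. Oper. Res., 18 (1993), pp. 964–981.

[13] K. Mulmuley, U. Vazirani, and V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987), pp. 105–113.

[14] Yu. Nesterov, *Parabolic target space and primal–dual interior-point methods*, Discrete Appl. Math., 156 (2008), pp. 2079–2100.

[15] J. Renegar, *A polynomial-time algorithm, based on Newton's method, for linear programming*, Math. Program., 40 (1988), pp. 59–93.

[16] C. Roos, T. Terlaky, and J.-P. Vial, *Interior Point Methods for Linear Optimization*, Springer, New York, 2005.

[17] D. Spielman and S.-H. Teng, *Smoothed analysis of interior-point algorithms: termination*, arXiv:cs/0301019, 2003.

[18] A. Vladu, *Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices*, in Proc. STOC, 2025.

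[19] Y. Ye, *Toward probabilistic analysis of interior-point algorithms for linear programming*, Math. Oper. Res., 19 (1994), pp. 38–52.

[20] *Solving linear programs in truly matrix multiplication time*, preprint, arXiv:2612.24403, 2026.
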